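\documentclass[letterpaper,11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}

\title{Deterministic Optimal Johnson-Lindenstrauss Embeddings\\ of Large Data Sets in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamberger and Krahmer showed that $p$ vectors in $\R^N$ can be embedded into the optimal dimension $m=\cO(\epsilon^{-2}\log p)$ by a randomized algorithm in time $\cO(pN\log m)$, provided that $\log p=\cO_\epsilon(N^{1-\delta})$. We attain this running time with a deterministic algorithm and for all $p$. The matrix that it finds can be applied to any single vector in time $\cO(N\log m)$.

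For large data sets we also remove the logarithm. If $\log p\geq N^\delta$, or if $\epsilon$ is fixed and $\log p\geq(\log N)^{1+\delta}$, then the embedding is found deterministically in time $\cO(pN)$, which is optimal. The images of all points are obtained in the same time to any fixed inverse polynomial accuracy. These bounds hold for embedding dimensions up to the order of $N$. A randomized version of the construction is independent of the data and has the same evaluation times.
\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Embeddings and Applications}

Many algorithms for high-dimensional data start by mapping their input to a space of smaller dimension. By the lemma of Johnson and Lindenstrauss \cite{JL}, a linear map can do this while nearly preserving Euclidean norms. We distinguish between a matrix that works for one given set and a random matrix that is likely to work for any set.

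\begin{definition}[Johnson-Lindenstrauss Embedding]
Let $\epsilon,\eta\in(0,1)$. A matrix $A\in\R^{m\times N}$ is an $\epsilon$-embedding of $E\subseteq\R^N$ if
\[
\big|\|Ax\|_2^2-\|x\|_2^2\big|\leq\epsilon\|x\|_2^2\qquad\text{for all }x\in E.
\]
A random matrix is a $(p,\epsilon,\eta)$-JLE if, for each set $E$ of $p$ vectors, it is an $\epsilon$-embedding of $E$ with probability at least $1-\eta$.
\end{definition}

To preserve distances between points, one takes for $E$ the set of their differences. Every set of $p$ vectors has an $\epsilon$-embedding with $m=\cO(\epsilon^{-2}\log p)$. As usual, we call this dimension optimal. It cannot be improved unless $\epsilon$ is extremely small \cite{LN}; see \cite{Jain} for the remaining range.

In applications such as nearest neighbor search, manifold learning and randomized linear algebra, the embedding can be the most expensive step. Ailon and Chazelle \cite{AC} therefore introduced embeddings with a fast matrix-vector product. Their construction and its successors \cite{AL1,JPSSS} combine the optimal dimension with a cost of $\cO(N\log N)$ per vector as long as $\log p$ is at most about $\sqrt N$. Bamberger and Krahmer \cite{BK} observed that the whole data set is often available at once. Using fast matrix multiplication, they reached $\log p=\cO_\epsilon(N^{1-\delta})$ at a total cost of $\cO(pN\log m)$.

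Three questions remain in this setting. Can the bound on $p$ be dropped? Is the factor $\log m$ over the size of the input needed? And since the data are known, can the possibility of failure be excluded? The deterministic algorithm of Dadush, Guzm\'an and Olver \cite{DGO} never fails, but it takes time $\cO(pN\epsilon^{-1}\log p)$ on dense data. For the large sets considered in \cite{BK}, this is slower by a power of $N$.

\subsection{Contributions of this Work}

We address the three questions with one construction. Given any $p$ vectors, our algorithm deterministically computes an $\epsilon$-embedding of optimal dimension, together with all images, in time $\cO(pN\log m)$. The matrix can be applied to an individual vector in time $\cO(N\log m)$.

If $\log p\geq m^\gamma\log N$ for some fixed $\gamma>0$, the running time drops to $\cO(pN)$. This covers every data set with $\log p\geq N^\delta$, and thus the entire range beyond the square root threshold. No deterministic algorithm can be faster by more than a constant factor. In this version the matrix still satisfies the embedding inequalities exactly, and the images are returned with a relative error of $N^{-c}$ for any fixed $c$.

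Replacing the choices of the algorithm by random ones gives a $(p,\epsilon,\eta)$-JLE. It has the guarantees of the main theorem of \cite{BK} without its restrictions on $p$, on $\eta$ and on the number of points transformed together.

The gain comes from using the size of the data set. We arrange that each choice affects only a short block of coordinates. After rounding, far fewer than $p$ different blocks are possible, so the data points can be grouped before the best choice is searched for. The main work is to show that a bounded number of such local steps spreads out every data vector, even when $\log p$ is proportional to the dimension.

\subsection{Outline}

Section~\ref{sec:background} fixes the notation and reviews earlier results. Section~\ref{sec:main} states the theorems and a proposition on halving the dimension, from which the theorems are derived in Section~\ref{sec:complexity}. The proposition is proved in Section~\ref{sec:halving}, using a family of orthogonal matrices that we construct in Section~\ref{sec:spreading}. Section~\ref{sec:discussion} discusses limitations and open questions.

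\section{Background and Previous Work}\label{sec:background}

\subsection{Notation and Basic Terms}

Constants in $\cO$ and $\lesssim$ are absolute unless a subscript says otherwise, and $\log$ is the natural logarithm. The dimensions $N,m,n,b,\beta$ are always powers of two, which can be arranged by padding with zeros. We write $\|M\|$ for the operator norm, $P_S$ for the projection onto the coordinates in $S$, and $D_\xi$ for the diagonal matrix with diagonal $\xi$. A random sign matrix is $D_\xi$ with $\xi$ uniform in $\{\pm1\}^n$. The orthogonal Walsh-Hadamard matrix of size $b$ is $H_b$.

Running times refer to a real RAM. Arithmetic operations, comparisons, square roots, $\exp$ and $\log$ have unit cost. A number that is polynomially bounded in the input length may be rounded to an integer and used as an address.

An $n\times n$ matrix is a \emph{layer of width $w$} if it is a signed permutation matrix, a block diagonal matrix $I\otimes H_b$ with any $b\leq n$, or a block diagonal matrix $I\otimes B$ with $B$ orthogonal of size at most $w$. If no width is mentioned, it is $\cO(\log 2n)$. Such a layer can be applied in time $\cO(n\log n)$.

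Let $F=(I\ \ I)\in\R^{n/2\times n}$ be the matrix that adds the two halves $z',z''$ of a vector $z$. Then
\begin{equation}\label{eq:fold}
\|Fz\|_2^2-\|z\|_2^2=2\langle z',z''\rangle,\qquad |2\langle z',z''\rangle|\leq\|z\|_2^2 .
\end{equation}
A \emph{halving map} is a matrix $FW$, where $W$ is a product of $\cO(1)$ layers. In statements with a parameter $\gamma$ we allow $\cO_\gamma(1)$ layers.

\subsection{Fast Johnson-Lindenstrauss Embeddings}

The transform of Ailon and Chazelle \cite{AC} first makes the entries of a vector uniformly small by applying $H_ND_\xi$ and then uses a sparse matrix. It takes time $\cO(N\log N+\epsilon^{-2}(\log p)^3)$. Ailon and Liberty \cite{AL1} obtained $\cO_\delta(N\log m)$ for $m\leq N^{1/2-\delta}$. Jain, Pillai, Sah, Sawhney and Smith \cite{JPSSS} used Kac's walk to achieve
\[
\cO\big(N\log N+\min\{N\log p,\ \epsilon^{-2}(\log p)^2(\log\log p)^2(\log N)^3\}\big).
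\]
Further refinements appear in \cite{FHL,Chiclana}. The embeddings in \cite{AL2,KW,SX} are fast for all $p$, but lose logarithmic factors in the dimension. Our starting point is the following result.

\begin{thm}[Theorem 3.3 in \cite{BK}]\label{thm:BK}
Let $\log p=\cO_\epsilon(N^{1-\delta})$ and $p^{-\cO(1)}<\eta<\frac12$. There is a $(p,\epsilon,\eta)$-JLE with $m=\Theta(\epsilon^{-2}\log\frac p\eta)$ rows that can be applied to $p'$ vectors in time $\cO_\delta(p'N\log m)$ if $p'=p$ or $p'\geq N^{d(\delta)}$, for a suitable exponent $d(\delta)$.
\end{thm}

We use several ideas from this line of work: flattening before a sparse projection \cite{AC}, treating large and small entries separately \cite{AL2,KW}, alternating signs with orthogonal matrices \cite{AL1,AR}, and reducing the dimension gradually \cite{KMN}.

\subsection{Deterministic Embeddings}

Polynomial time algorithms that find an embedding of a given set are due to Engebretsen, Indyk and O'Donnell \cite{EIO} and to Sivakumar \cite{Siv}. The closest earlier result to ours is that of Dadush, Guzm\'an and Olver \cite{DGO}. For data with $Z=\Omega(N^2)$ nonzero entries, they find a sparse embedding of optimal dimension in time $\cO(Z\epsilon^{-1}\log p)$. For the flattening step of \cite{AC}, Sao et al.\ \cite[Theorem 7.1]{Sao} find suitable signs in time $\cO(pN^2)$.

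Like most of these works, we use the method of pessimistic estimators \cite{Rag}. We combine it with the tabulation of short blocks, which goes back to \cite{ADKF} and was applied to Walsh-Hadamard transforms over finite fields in \cite{Alman}.

\subsection{Uncertainty Principles}

The following property is a form of the uncertainty principle for matrices, cf.\ \cite{LV}.

\begin{definition}[Spreading Matrix]
An orthogonal matrix $V\in\R^{b\times b}$ is $(\rho,\delta)$-spreading if $\|P_SVP_{S'}\|\leq\delta$ whenever $|S|,|S'|\leq\rho b$.
\end{definition}

Apart from standard concentration and covering bounds, the only result we import is an estimate of Rudelson and Vershynin \cite{RV}. We state it for the columns of $H_b$; see \cite[Lemma 12.36]{FR}.

\begin{prop}\label{prop:RV}
For a random sign matrix $D$ and $1\leq s\leq b$,
\[
\EE\max_{|S|\leq s}\|P_SH_bDH_bP_S\|\lesssim\sqrt{s/b}\,(\log 2b)^2 .
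\]
In particular, for every $\rho\in(0,1)$, some matrix $H_bD_\xi H_b$ is $(\rho,\cO(\sqrt\rho(\log 2b)^2))$-spreading.
\end{prop}

\section{Main Result}\label{sec:main}

Throughout, $p\geq2$, $\epsilon\in(0,1)$, $\eta\in(0,\frac12)$, $\gamma\in(0,1]$ and $m<N$. We begin with the form of the method of pessimistic estimators that we need. Its first two parts are standard.

\begin{lem}\label{lem:select}
Let $\Omega$ be a finite set with the uniform distribution. For $i\in[q]$ and $j\in[\nu]$, let $X_{ij}:\Omega\to\R$ satisfy $\EE e^{X_{ij}}\leq1$. Consider the inequality
\begin{equation}\label{eq:select}
\sum_{j=1}^\nu X_{ij}(\omega_j)\leq k .
\end{equation}
\begin{itemize}
\item[(i)] For fixed $i$ and independent uniform $\omega_j$, it fails with probability at most $e^{-k}$.
\item[(ii)] If $q\leq e^k$, then $\omega_1,\dots,\omega_\nu$ that satisfy it for all $i$ can be found with $\cO(\nu q|\Omega|)$ operations and evaluations of the $X_{ij}$.
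\item[(iii)] If each $X_{ij}$ is given by its position in a list $\mathcal T$ of tabulated functions, the cost in (ii) can be replaced by $\cO(\nu(q+|\mathcal T||\Omega|))$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is Markov's inequality. For (ii), start with weights $w_i=1$. At step $j$, choose $\omega_j$ to minimize $\sum_iw_ie^{X_{ij}(\omega_j)}$ and multiply each $w_i$ by $e^{X_{ij}(\omega_j)}$. The minimum is at most the mean, so the total weight never increases. Every final weight is therefore at most $q\leq e^k$. For (iii), begin each step by adding up the weights of all $i$ that have the same position in $\mathcal T$. The minimization then costs $\cO(|\mathcal T||\Omega|)$.
\end{proof}

In part (iii), the number of data points is no longer multiplied by the number of options. This is what allows the linear bound in the next proposition, which is the core of the paper.

\begin{prop}\label{prop:halving}
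There is an absolute constant $C_1$ with the following property. For $n\geq2$ and $k\geq1$, call a halving map $\Phi$ \emph{good} for $y\in\R^n$ if
\[
\big|\|\Phi y\|_2^2-\|y\|_2^2\big|\leq C_1\sqrt{k/n}\,\|y\|_2^2 .
\]
\begin{itemize}
\item[(a)] Given $p$ vectors and $k=\log 2p$, a halving map that is good for all of them can be computed deterministically in time $\cO(pn\log n)$.
\item[(b)] If in addition $k\geq n^\gamma$, this can be done in time $\cO_\gamma(pn)$.
\item[(c)] For every $k\geq 1$ there is a random halving map that is good for each fixed $y$ with probability at least $1-C_1e^{-k}$.
\end{itemize}
\end{prop}

Composing such maps gives our main theorem. Its running times include all preprocessing.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $E\subseteq\R^N$ with $|E|=p$ and every $m\geq C\epsilon^{-2}\log p$.
\begin{itemize}
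\item[(a)] A deterministic algorithm computes an $\epsilon$-embedding $A\in\R^{m\times N}$ of $E$, in factored form, and all vectors $Ax$, $x\in E$, in time $\cO(pN\log m)$. The matrix $A$ can be applied to any vector in time $\cO(N\log m)$.
\item[(b)] Let $\log p\geq m^\gamma\log N$ and $c\in\mathbb N$. A deterministic algorithm computes an $\epsilon$-embedding $A\in\R^{m\times N}$ of $E$, in factored form, and vectors $z_x$ with $\|z_x-Ax\|_2\leq N^{-c}\|x\|_2$ for all $x\in E$, in time $\cO_{\gamma,c}(pN)$. The matrix $A$ can be applied exactly to any vector in time $\cO_\gamma(N\log m)$.
\end{itemize}
\end{thm}

The randomized counterpart contains Theorem~\ref{thm:BK}. As in that theorem, we count the time needed to apply the matrix once it has been generated.

\begin{thm}\label{thm:random}
For every $m\geq C\epsilon^{-2}\log\frac p\eta$ there is a $(p,\epsilon,\eta)$-JLE $A\in\R^{m\times N}$ that can be applied to any vector in time $\cO(N\log m)$. If $\log p'\geq m^\gamma\log N$, it can be applied to any $p'$ vectors $x$, with errors at most $N^{-c}\|x\|_2$, in time $\cO_{\gamma,c}(p'N)$.
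\end{thm}

\begin{rem}
Theorem~\ref{thm:main} gives linear time in both cases named in the abstract. If $\log p\geq N^\delta$, take $\gamma=\delta/2$. If $\epsilon$ is fixed, $m=\Theta(\epsilon^{-2}\log p)$ and $\log p\geq(\log N)^{1+\delta}$, take $\gamma=\delta/(2+2\delta)$. In either case the hypothesis of (b) holds unless $m$ is bounded, and then (a) applies.

The bound $\cO(pN)$ is optimal. Suppose that a deterministic algorithm leaves more than $m$ entries of some $x\in E$ unread. Its output $A$ has a nonzero kernel vector supported on these entries. Adding a large multiple of it to $x$ does not change the output, but makes it incorrect. Hence at least $p(N-m)\geq pN/2$ entries must be read.
\end{rem}

\section{Complexity Analysis -- Proof of Theorems \ref{thm:main} and \ref{thm:random}}\label{sec:complexity}

\subsection{Composition of Halving Maps}

Let $J=\log_2(N/m)$. For $0\leq j<J$ put
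\[
N_j=2^{-j}N,\qquad n_j=\min\{N_j,\,2^jm^2\}.
\]
We take $A=A_{J-1}\cdots A_0$, where $A_j\in\R^{N_j/2\times N_j}$ is block diagonal and its blocks are halving maps on $\R^{n_j}$. Different blocks may use different maps. Since $m\geq2$, summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_j n_j^{-1/2}\leq5m^{-1/2},\qquad\sum_jN_j\log n_j=\cO(N\log m).
\end{equation}
The second estimate proves all claims about applying $A$ to a single vector.

For Theorem~\ref{thm:main}(a), let $k=\log2p\leq2\log p$. Suppose that the images of $E$ under $A_{j-1}\cdots A_0$ are known. For each block of coordinates, apply Proposition~\ref{prop:halving}(a) to the restrictions of these $p$ images, and then compute the new images. By \eqref{eq:sums}, the total time is $\cO(pN\log m)$. Step $j$ changes every squared norm by a relative amount of at most $e_j=C_1\sqrt{k/n_j}$. For large $C$ we have $\sum_je_j\leq\epsilon/10$, so $A$ is an $\epsilon$-embedding of $E$.

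\subsection{Transformation of Large Data Sets}\label{sec:large}

For linear time we also have to apply the layers faster.

\begin{lem}\label{lem:evaluate}
Let $n\leq\min\{N,m^3\}$, $\log q\geq m^\gamma\log N$ and $c\in\mathbb N$. A halving map on $\R^n$ can be applied to $q$ vectors $y$, with errors at most $N^{-c}\|y\|_2$, in time $\cO_{\gamma,c}(qn)$.
\end{lem}

\begin{proof}
If $m$ is bounded in terms of $\gamma$ and $c$, apply the map exactly. Otherwise every layer has width at most $m^{\gamma/2}$, and every $H_b$ with $b\leq n$ is a Kronecker product of $\cO(1/\gamma)$ Hadamard matrices of size at most $m^{\gamma/2}$. Up to $F$ and signed permutations, the map thus consists of $\cO_\gamma(1)$ factors $I\otimes B$ with $B$ orthogonal of size $s\leq m^{\gamma/2}$. Errors add up over orthogonal factors, so after increasing $c$ it suffices to treat one of them.

Normalize $y$ and round its entries to multiples of $N^{-c-1}$. This causes an error of at most $N^{-c}$. Each block of $s$ entries is now one of at most $N^{(c+2)s}$ vectors. Their images under $B$ can be tabulated in time $\cO(s^2N^{(c+2)s})$, which is $\cO(q)$ as $m$ is large. Looking up one block takes $\cO(s)$ operations.
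\end{proof}

For Theorem~\ref{thm:main}(b), we construct the $A_j$ as before, but choose $A_j$ for the vectors $z_j$ that have actually been computed, starting from $z_0=x\in E$. If $2^j\leq m$, then $n_j\leq m^3$ and $k\geq m^\gamma\geq n_j^{\gamma/3}$. In these steps we use Proposition~\ref{prop:halving}(b) and Lemma~\ref{lem:evaluate} with exponent $c+3$, at a cost of $\cO_{\gamma,c}(pN_j)$. If $2^j>m$, then $\log n_j=\cO(j)$, and we use Proposition~\ref{prop:halving}(a) and exact evaluation at a cost of $\cO(pNj2^{-j})$. The total is $\cO_{\gamma,c}(pN)$.

In every step $\|z_{j+1}-A_jz_j\|_2\leq N^{-c-3}\|z_j\|_2$. Since $\|A_j\|=\sqrt2$, we get $\|z_j\|_2\leq2^j\|x\|_2$ and
\begin{equation}\label{eq:error}
\|z_J-Ax\|_2\leq\sum_{j<J}2^{J-j}N^{-c-3}\|z_j\|_2\leq N^{-c-1}\|x\|_2 .
\end{equation}
Moreover, $\|z_{j+1}\|_2$ differs from $\|z_j\|_2$ by a relative amount of at most $e_j+N^{-c-3}$. As $N>m\geq100/\epsilon$ for large $C$, these amounts sum to at most $\epsilon/8$. Together with \eqref{eq:error} this gives $|\|Ax\|_2-\|x\|_2|\leq\frac\epsilon3\|x\|_2$. So $A$ is an $\epsilon$-embedding of $E$, and we return $z_x=z_J$. This proves Theorem~\ref{thm:main}.

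\subsection{Random Choices}

For Theorem~\ref{thm:random}, let $k=\log(p/\eta)+C'$ with a large constant $C'$. We draw all blocks independently from Proposition~\ref{prop:halving}(c), using a parameter $k_j$ in step $j$. Fix $x$ and condition on the steps before $j$.

If $n_j=N_j$, let $i=J-j$ and $k_j=k+i$. There is a single block, of length $2^im$. The relative error of the squared norm is at most $C_1\sqrt{(k+i)/(2^im)}$, except with probability $C_1e^{-k-i}$.

If $n_j<N_j$, let $k_j=k+2j+\log m$. The expected fraction of the squared norm that lies in blocks whose map is not good is at most $C_1e^{-k_j}$. By Markov's inequality, this fraction exceeds $2^{-j}/m$ with probability at most $C_1e^{-k-j}$. By \eqref{eq:fold}, the relative error in any block is at most $1$. Outside this event, the relative error of the step is therefore at most $C_1\sqrt{k_j/(2^jm^2)}+2^{-j}/m$.

The errors sum to $\cO(\sqrt{k/m})$ and the probabilities to $\cO(e^{-k})$. A union bound over $p$ vectors shows that $A$ is a $(p,\epsilon,\eta)$-JLE. The evaluation on $p'$ vectors is done as in Section~\ref{sec:large}, where \eqref{eq:error} holds for arbitrary vectors.

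\section{The Halving Step -- Proof of Proposition \ref{prop:halving}}\label{sec:halving}

Put $\alpha=\sqrt{k/n}$, so that $\alpha\sqrt n\geq1$. We ignore zero vectors and scale the others to $\|y\|_2=\sqrt n$. Until Section~\ref{sec:cases}, we assume $k=\log2p$ and $\alpha\leq1$. A pair $(f,r)$ is a \emph{flat approximation} of $z\in\R^n$ if
\[
\|z-f-r\|_2\leq1,\qquad\|f\|_\infty\leq\alpha^{-1/5},\qquad\|r\|_2^2\leq\alpha n .
\]
We first find an orthogonal $W$ and flat approximations of all vectors $Wy$. Then we choose how to add their halves.

We will write $n=b_1\cdots b_d$ with powers of two $b_i\leq2n^{1/d}$ and identify $[n]$ with $[b_1]\times\dots\times[b_d]$. A \emph{line in direction $i$} is obtained by fixing all coordinates except the $i$th.

\subsection{Flattening Large Data Sets}

The following proposition is proved in Section~\ref{sec:spreading}. In contrast to Proposition~\ref{prop:RV}, it is also useful for constant $\rho$.

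\begin{prop}\label{prop:spreading}
Let $a=1/108$. For every $b$ and $\rho\in(0,1)$, there is a $(\rho,\cO(\rho^a))$-spreading matrix of size $b$ that is a product of $\cO(1)$ layers. It can be found deterministically in time $\exp(\cO(b^3))$.
\end{prop}

We can afford this search only for short blocks, so we combine small matrices along the lines of the grid. Related local-to-global arguments are used for Euclidean subspaces of $\ell_1$ in \cite{GLW,IS}. The next lemma shows that a vector cannot stay on a small set throughout a suitable sequence of steps, whichever signs are inserted between them.

Define sequences of directions by $\mathbf s_1=(1)$ and $\mathbf s_d=(\mathbf s_{d-1},d,\mathbf s_{d-1})$.

\begin{lem}\label{lem:network}
For $i\in[d]$, let $V_i$ be $(\theta,\delta)$-spreading of size $b_i$. Let $\ell=2^d-1$. For $t\in[\ell]$, let $G_t$ apply $V_i$ to every line in direction $i$, where $i$ is the $t$th term of $\mathbf s_d$. If $|S|\leq\theta^dn$ and $\Lambda_0,\dots,\Lambda_\ell$ are diagonal matrices of norm at most $1$ that vanish outside $S$, then
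\[
\|\Lambda_\ell G_\ell\Lambda_{\ell-1}\cdots\Lambda_1G_1\Lambda_0\|\leq\ell\delta .
\]
\end{lem}

\begin{proof}
For $d=1$ this follows from the definition. For $d>1$, divide the grid into $b_d$ slices according to the last coordinate. Call a slice heavy if it contains more than $\theta^{d-1}n/b_d$ points of $S$. At most $\theta b_d$ slices are heavy. Let $P$ be the projection onto their union.

The product has the form $M_2GM_1$, where $G$ acts in direction $d$ and the contractions $M_1,M_2$ act on each slice separately. By induction, $\|(I-P)M_1\|$ and $\|M_2(I-P)\|$ are at most $(2^{d-1}-1)\delta$. A line in direction $d$ meets the heavy slices in at most $\theta b_d$ points, so $\|PGP\|\leq\delta$. The claim follows from
\[
M_2GM_1=M_2G(I-P)M_1+M_2(I-P)GPM_1+M_2PGPM_1 .\qedhere
\]
\end{proof}

This handles the large entries. The signs are needed only to keep small entries from becoming large again, and this can be controlled line by line.

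\begin{lem}\label{lem:moment}
Let $V\in\R^{b\times b}$ be orthogonal, $\|z\|_\infty\leq K$ and $\tau^2=8\log(1/\alpha)$. For $g=VDz$ with a random sign matrix $D$,
\[
\EE\exp\Big(\frac1{4K^2}\sum_i(g_i^2-\tau^2K^2)_+\Big)\leq\exp(2\alpha^2b).
\]
\end{lem}

\begin{proof}
Let $S\subseteq[b]$ and let $\zeta$ be an independent standard Gaussian vector in $\R^S$. Taking first the expectation over $D$ in the middle term, we obtain
\[
\EE e^{\|P_Sg\|_2^2/(4K^2)}=\EE e^{\langle V^T\zeta,Dz\rangle/(\sqrt2K)}\leq\EE e^{\|\zeta\|_2^2/4}=2^{|S|/2}.
\]
The exponential in the statement is the maximum over $S$ of $\alpha^{2|S|}e^{\|P_Sg\|_2^2/(4K^2)}$. Bounding the maximum by the sum gives an expectation of at most $(1+\sqrt2\alpha^2)^b$.
\end{proof}

\begin{lem}\label{lem:flatlarge}
Let $k\geq n^\gamma$ and let $\alpha$ be sufficiently small in terms of $\gamma$. In time $\cO_\gamma(pn)$ one can compute a product $W$ of $\cO_\gamma(1)$ layers and a flat approximation of $Wy$ for each of the $p$ vectors $y$.
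\end{lem}

\begin{proof}
\emph{Construction.} Let $d=\lceil4/\gamma\rceil$, so that $b_i\leq2k^{1/4}$. Put $\theta=\alpha^{1/(4d)}$ and take $(\theta,\delta)$-spreading matrices $V_i$ with $\delta=\cO(\theta^a)$ from Proposition~\ref{prop:spreading}. Let $G_1,\dots,G_T$ be the sequence from Lemma~\ref{lem:network}, repeated $R=\lceil8d/a\rceil$ times. We will choose signs in
\[
W=G_TD_T\cdots G_1D_1 .
\]
With $\tau$ as in Lemma~\ref{lem:moment}, let $K_t=(\tau+1)^t\alpha^{-1/6}$. Since $T$ depends only on $\gamma$, for small $\alpha$ we have
\begin{equation}\label{eq:parameters}
K_T\leq\alpha^{-1/5},\qquad(T+1)\alpha^{1/3}\leq\theta^d,\qquad(2^d\delta)^R\leq\theta^{aR/2}\leq\alpha .
\end{equation}

For a vector $w$, let $w^>$ keep the entries of absolute value greater than $K_0$ and let $w^\leq=w-w^>$. Let $[w]$ round each entry toward zero to a multiple of $1/n$. For each data vector, start with $y_0=[y]$, $h_0=[y^>]$ and $f_0=[y^\leq]$. Once $D_t$ is chosen, put $g=G_tD_tf_{t-1}$ and $w=G_tD_th_{t-1}$. Let $\bar g$ be $g$ with its entries clipped to $[-\tau K_{t-1},\tau K_{t-1}]$, and set
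\[
y_t=[G_tD_ty_{t-1}],\qquad h_t=[w^>],\qquad f_t=[\bar g]+[w^\leq].
\]
For any choice of signs, induction gives $\|f_t\|_\infty\leq K_t$ and $\|h_t\|_2,\|y_t\|_2\leq\sqrt n$.

We choose $D_t$ by Lemma~\ref{lem:select}. The indices $j$ are the lines on which $G_t$ acts, and $\Omega=\{\pm1\}^b$, where $b$ is their length. For a data vector and a line we use
\[
X=\frac1{4K_{t-1}^2}\sum_{i\text{ in the line}}(g_i^2-\tau^2K_{t-1}^2)_+-2\alpha^2b .
\]
This depends only on the signs on the line, and $\EE e^X\leq1$ by Lemma~\ref{lem:moment}. Since $\alpha^2n=k$, inequality \eqref{eq:select} gives, for all data vectors,
\begin{equation}\label{eq:leak}
\|g-\bar g\|_2^2\leq\sum_i(g_i^2-\tau^2K_{t-1}^2)_+\leq12K_{t-1}^2\alpha^2n .
\end{equation}

\emph{Flatness.} Each $h_t$ has at most $n/K_0^2=\alpha^{1/3}n$ nonzero entries. By \eqref{eq:parameters}, the union $S$ of their supports has at most $\theta^dn$ elements. On any given vector, thresholding and rounding toward zero act as a diagonal contraction. Hence
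\[
h_T=\Lambda_TG_TD_T\Lambda_{T-1}\cdots G_1D_1\Lambda_0y
\]
with diagonal contractions $\Lambda_t$ that vanish outside $S$. Absorb $D_t$ into $\Lambda_{t-1}$ and insert $P_S$ between the $R$ repetitions. Lemma~\ref{lem:network} and \eqref{eq:parameters} then give $\|h_T\|_2\leq\alpha\sqrt n$.

Rounding a vector changes it by at most $n^{-1/2}\leq\alpha\sqrt n$. By \eqref{eq:leak}, the vector $f_t+h_t$ thus differs from $G_tD_t(f_{t-1}+h_{t-1})$ by $\cO(K_T\alpha\sqrt n)$. Summing over $t$, we find
\[
\|Wy-f_T\|_2\lesssim T\alpha^{4/5}\sqrt n,\qquad\|Wy-y_T\|_2\leq(T+1)n^{-1/2}\leq(T+1)\alpha .
\]
For small $\alpha$, the pair $(f_T,\,y_T-f_T)$ is therefore a flat approximation of $Wy$.

\emph{Running time.} All entries of $y_t,f_t,h_t$ are multiples of $1/n$ in $[-\sqrt n,\sqrt n]$. So the restriction of any of these vectors to a line, with any signs, is one of $n^{\cO(b)}$ patterns, and its index can be computed with $\cO(b)$ operations. For every pattern we tabulate its image under $V_i$ and the function $X$ on $\Omega$. As $b\leq2k^{1/4}$ and $\log n\leq\gamma^{-1}\log k$, the tables and the search for the $V_i$ take time
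\begin{equation}\label{eq:tables}
\exp\big(\cO(b\log n+b^3)\big)=\exp\big(\cO_\gamma(k^{3/4})\big)=\cO_\gamma(p).
\end{equation}
By Lemma~\ref{lem:select}(iii), each $D_t$ is found in time $\cO_\gamma(pn)$. Updating the vectors by table lookup costs $\cO(pn)$ per step.
\end{proof}

\subsection{Flattening Small Data Sets}

For small $k$ the tables are too large, but a single Hadamard matrix suffices, as in \cite{AC}. We use the usual exponential estimator, cf.\ \cite{Sao}, and evaluate it by a recursion similar to successive cancellation decoding \cite{Arikan}.

\begin{lem}\label{lem:flatsmall}
In time $\cO(pn\log n)$ one can find $\xi\in\{\pm1\}^n$ such that $\|H_nD_\xi y\|_\infty\leq\sqrt{2(k+\log n)}$ for all $p$ vectors $y$.
\end{lem}

\begin{proof}
Let $\lambda=\sqrt{2(k+\log n)}$, $h_{ji}=\sqrt n(H_n)_{ji}\in\{\pm1\}$ and $t_{y,i}=\tanh(\lambda y_i/\sqrt n)$. For $j\in[n]$ and $s=\pm1$ define
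\[
\Psi_y(j,s)=\prod_i(1+s\xi_ih_{ji}t_{y,i})=\frac{\exp(s\lambda(H_nD_\xi y)_j)}{\prod_i\cosh(\lambda y_i/\sqrt n)}\geq\exp\big(s\lambda(H_nD_\xi y)_j-\lambda^2/2\big).
\]
It suffices to make the sum of all these numbers at most $2pn=e^{\lambda^2/2}$.

We solve a more general problem. Given arbitrary $t_{y,i}\in(-1,1)$ and weights $w_y(j,s)\geq0$, we find $\xi$ and all products $\Psi_y(j,s)$ such that $\sum w\Psi\leq\sum w$, with sums over $y,j,s$. For $n=1$, one of the two signs works, since the average of $\Psi$ is $1$. For $n>1$, index the rows by $(\sigma,j)\in\{\pm1\}\times[n/2]$, so that row $(\sigma,j)$ of $h$ is $(h'_j,\sigma h'_j)$, where $h'$ is the corresponding matrix of size $n/2$. Then
\[
\Psi_y((\sigma,j),s)=\Psi'_y(j,s)\,\Psi''_y(j,\sigma s),
\]
where $\Psi'$ and $\Psi''$ are the products for the two halves. Solve the problem first for the first half and then for the second, with the respective weights
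\[
w'_y(j,s)=\sum_\sigma w_y((\sigma,j),s),\qquad
w''_y(j,s')=\sum_{\sigma s=s'}w_y((\sigma,j),s)\Psi'_y(j,s).
\]
Then $\sum w\Psi=\sum w''\Psi''\leq\sum w''=\sum w'\Psi'\leq\sum w'=\sum w$. Besides the two recursive calls we need $\cO(pn)$ operations, which gives the stated time.
\end{proof}

\subsection{Adding the Two Halves}

We now pair the coordinates and add them with signs, as in the sketch of \cite{CCF}. An arbitrary pairing would lose a power of $\alpha$ in the error, so the pairing has to be chosen as well. A random permutation serves a similar purpose in \cite{Chiclana}.

\begin{lem}\label{lem:merge}
Suppose that flat approximations of $p$ vectors $z$ with $\|z\|_2=\sqrt n$ are given. A signed permutation matrix $\Pi$ with
\[
\big|\|F\Pi z\|_2^2-n\big|\lesssim\alpha n
\]
for all of them can be found in time $\cO(pn\log n)$ if $\log_2n\leq\alpha^{-1/5}$, and in time $\cO_\gamma(pn)$ if $k\geq n^\gamma$ and $\lceil4/\gamma\rceil\leq\alpha^{-1/5}$.
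\end{lem}

\begin{proof}
Let $(f,r)$ be the approximation of $z$, with halves $f',f'',r',r''$. Put $u_i=\lceil(f_i')^2\rceil$ and $v_i=\lceil(f_i'')^2\rceil$. These integers lie in $[0,M]$ with $M=2\alpha^{-2/5}$. Since $\|f\|_2\leq3\sqrt n$, both $\sum_iu_i$ and $\sum_iv_i$ are at most $10n$.

\emph{The pairing.} We find one permutation $\pi$ such that, for all data vectors,
\begin{equation}\label{eq:pairing}
\sum_iu_{\pi(i)}v_i\leq205n .
\end{equation}
Regard $[n/2]$ as a grid with $d$ directions. In the first case take $d=\log_2(n/2)$ and all sides equal to $2$. In the second case take $d=\lceil4/\gamma\rceil$ and sides at most $2k^{1/4}$. Let $v^{(t)}$ be obtained by averaging $v$ over the directions $t+1,\dots,d$. Thus $v^{(0)}$ is constant and $v^{(d)}=v$. Let $u^{(0)}=u$, and obtain $u^{(t)}$ from $u^{(t-1)}$ by a permutation within each line in direction $t$. Put $Q_t=\langle u^{(t)},v^{(t)}\rangle$. Then $Q_0\leq200n$.

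Consider a line of length $b$ in direction $t$ with a uniformly random permutation, and let $\Delta$ be its contribution to $Q_t-Q_{t-1}$. The average of $v^{(t)}$ on the line is $v^{(t-1)}$, so $\EE\Delta=0$. A transposition changes $\Delta$ by at most $M^2$. Revealing the permutation one value at a time gives a martingale with differences bounded by $M^2$, as in \cite{Maurey}. Hence $\EE e^{\lambda\Delta}\leq e^{\lambda^2bM^4/2}$ for all $\lambda$.

Lemma~\ref{lem:select} therefore applies to $X=\alpha\Delta/M^2-\alpha^2b/2$, with $\Omega$ the set of permutations of the line. It gives
\[
Q_t-Q_{t-1}\leq\frac{M^2}\alpha\Big(k+\frac{\alpha^2n}4\Big)=5\alpha^{1/5}n
\]
for all data vectors. Since $d\leq\alpha^{-1/5}$, this proves \eqref{eq:pairing}. In the first case $|\Omega|=2$, and each direction costs $\cO(pn)$ by part (ii) of the lemma. In the second case, the entries of $u^{(t-1)}$ and $v^{(t)}$ are multiples of $1/n$ in $[0,M]$. There are thus $n^{\cO(b)}$ possible functions $X$, and $|\Omega|=b!$. By \eqref{eq:tables} and part (iii), each direction costs $\cO_\gamma(pn)$.

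\emph{The signs.} Let $g_i=f'_{\pi(i)}f''_i+f'_{\pi(i)}r''_i+r'_{\pi(i)}f''_i$. By \eqref{eq:pairing},
\[
\|g\|_2\leq\sqrt{205n}+2\alpha^{-1/5}\sqrt{\alpha n}\lesssim\sqrt n .
\]
Apply Lemma~\ref{lem:select}(ii) with $q=2p$ to the functions $\xi_i\mapsto\pm\alpha\xi_ig_i-\alpha^2g_i^2/2$. In time $\cO(pn)$ we obtain signs with
\[
\Big|\sum_i\xi_ig_i\Big|\leq\frac k\alpha+\frac\alpha2\|g\|_2^2\lesssim\alpha n
\]
for all data vectors. Let $\Pi$ apply $\pi$ to the first half and $D_\xi$ to the second. By \eqref{eq:fold}, the quadratic form $\|F\Pi\cdot\|_2^2-\|\cdot\|_2^2$ has norm $1$, and its value at $f+r$ is
\[
2\sum_i\xi_ig_i+2\sum_i\xi_ir'_{\pi(i)}r''_i .
\]
The second term has absolute value at most $\|r\|_2^2\leq\alpha n$. Passing from $f+r$ to $z$ changes the value by at most $2\sqrt n+1\leq3\alpha n$.
\end{proof}

\subsection{Combining the Cases}\label{sec:cases}

Let $\alpha_0$ be a small absolute constant. If $\alpha>\alpha_0$, then $\Phi=F$ is good for every vector by \eqref{eq:fold}, provided that $C_1\geq1/\alpha_0$. So assume $\alpha\leq\alpha_0$, which also makes $n\geq\alpha_0^{-2}$ large. We take $\Phi=F\Pi W$.

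If $k\geq n^{1/7}$, we obtain $W$ and $\Pi$ in time $\cO(pn)$ from Lemma~\ref{lem:flatlarge} and the second case of Lemma~\ref{lem:merge}, with $\gamma=1/7$. If $k<n^{1/7}$, then $\alpha^{-1/5}\geq n^{3/35}$ exceeds both $\log_2n$ and $\sqrt{2(k+\log n)}$. With $W=H_nD_\xi$ from Lemma~\ref{lem:flatsmall}, the pair $(Wy,0)$ is a flat approximation of $Wy$, and the first case of Lemma~\ref{lem:merge} applies. This proves (a).

For (b), only the case $n^\gamma\leq k<n^{1/7}$ remains. Here $\alpha\leq n^{-3/7}$. If $n$ is large in terms of $\gamma$, Lemma~\ref{lem:flatlarge} and the second case of Lemma~\ref{lem:merge} apply. Otherwise $\log n=\cO_\gamma(1)$ and we use (a). The constant in the error bound of Lemma~\ref{lem:merge} is absolute, so $C_1$ does not depend on $\gamma$.

For (c), distinguish the same cases as in (a) for the given $k$, but choose the signs $D_t$, the signs $\xi$ and the permutations of the lines independently and uniformly. The resulting map does not depend on any data. Follow the proofs above for one fixed $y$. Given the earlier choices, each required inequality \eqref{eq:select} fails with probability at most $e^{-k}$ by Lemma~\ref{lem:select}(i). The conclusion of Lemma~\ref{lem:flatsmall} fails with probability at most $2e^{-k}$, by Markov's inequality for $\sum_{j,s}\Psi_y(j,s)$. As no search is needed now, we take $d=1$ in the proof of Lemma~\ref{lem:merge}. There are then $\cO(1)$ failure events in total, which proves (c).

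\section{Fast Spreading Matrices -- Proof of Proposition \ref{prop:spreading}}\label{sec:spreading}

\subsection{Dense Matrices}

If $\rho b<1$, every orthogonal matrix is $(\rho,0)$-spreading. Otherwise let $\mathcal N_\rho$ be a union of $\frac14$-nets of the unit spheres of the spaces $\R^S$ with $|S|=\lfloor\rho b\rfloor$. By the volume bound we may assume $\log|\mathcal N_\rho|\leq b\rho\log(9e/\rho)$. For every matrix $M$ and $|S|,|S'|\leq\rho b$,
\begin{equation}\label{eq:net}
\|P_SMP_{S'}\|\leq2\max_{u,v\in\mathcal N_\rho}|\langle u,Mv\rangle| .
\end{equation}
Suppose that random variables $X_{u,v}$ satisfy $\PP(|X_{u,v}|>t)\leq2\exp(-bt^2/(2K^2))$ for all $t>0$. A union bound shows that, with probability at least $0.99$,
\begin{equation}\label{eq:union}
\max_{u,v\in\mathcal N_\rho}|X_{u,v}|\leq K\sqrt{8\rho\log(9e/\rho)}\lesssim K\rho^{1/3}.
\end{equation}
By Hoeffding's inequality, the assumption holds for variables of the form
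\begin{equation}\label{eq:hoeffding}
\langle w,Df\rangle,\qquad\|w\|_2\leq1,\quad\|f\|_\infty\leq K/\sqrt b,
\end{equation}
where $D$ is a random sign matrix independent of $(w,f)$.

By concentration on the sphere, it also holds with $K=1$ for $\langle u,Qv\rangle$, where $Q$ is a Haar distributed orthogonal matrix. Hence a $(\rho,\cO(\rho^{1/3}))$-spreading matrix exists. Write it as a product of at most $b$ reflections, and replace each unit normal $w$ by an integer vector nearest to $b^3w$. This changes the product by $\cO(b^{-3/2})=\cO(\rho)$ in norm. Let $\mathcal B_b$ be the set of products of at most $b$ reflections with normals in $\{-b^3,\dots,b^3\}^b$. It has $\exp(\cO(b^3))$ elements, is closed under transposition, and contains a $(\rho,\cO(\rho^{1/3}))$-spreading matrix for every $\rho$.

\subsection{Reducing the Size of the Dense Blocks}

\begin{lem}\label{lem:boost}
Let $0<\kappa\leq\frac13$. Suppose that a class $\mathcal B$ of matrices contains, for every size and every $\theta\in(0,1)$, a $(\theta,\cO(\theta^\kappa))$-spreading matrix. Then for every $b$ and $\rho\in(0,1)$ there is a $(\rho,\cO(\rho^{\kappa/6}))$-spreading matrix of size $b$ that is a product of $\cO(1)$ factors. Each factor is a signed permutation matrix, $H_b$, $I\otimes B$ or $I\otimes B^T$, where $B\in\mathcal B$ has size $\cO((\log2b)^{20})$.
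\end{lem}

\begin{proof}
Let $L=\log2b$. For bounded $b$ we use a member of $\mathcal B$, and for $\rho>6^{-3}$ the identity. For $\rho\leq L^{-8}$ we use Proposition~\ref{prop:RV}, since then $\sqrt\rho L^2\leq\rho^{1/4}$. So let $b$ be large and $L^{-8}<\rho\leq6^{-3}$. Put
\[
\theta=\rho^{1/6},\qquad K=6/\theta,\qquad\rho_0=L^{-18},
\]
and let $\beta$ be the smallest power of two with $\beta\geq L^{20}$. Then $\rho\leq K^{-2}$, $\beta\leq b$ and $2/(\theta\beta)\leq\rho_0$. Take a $(\theta,\delta)$-spreading $B\in\mathcal B$ of size $\beta$ with $\delta=\cO(\theta^\kappa)$.

\emph{Step 1: two partitions.} Let $\mathcal P$ be the partition of $[b]$ into consecutive blocks of size $\beta$. Say that a block is \emph{crowded} by a set if it contains more than $\theta\beta$ elements of that set. We claim that there is a second partition $\mathcal P'$ into blocks of size $\beta$ with the following property. If $Y$ is a union of $\mathcal P$-blocks and $|Y|\leq\theta b/8$, then the $\mathcal P'$-blocks crowded by $Y$ cover at most $\rho_0b$ points.

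Let $\mathcal P'$ be the image of $\mathcal P$ under a uniformly random permutation. Fix $Y$ and the indices of some $\mathcal P'$-blocks that cover $s>\rho_0b$ points. At least $\theta s$ of these points lie in $Y$ with probability at most
\[
\binom s{\lceil\theta s\rceil}(\theta/8)^{\lceil\theta s\rceil}\leq(e/8)^{\theta s}\leq e^{-\theta s}\leq e^{-2b/\beta}.
\]
There are at most $4^{b/\beta}$ choices of $Y$ and of the indices, so the claim follows. Fix such a partition. Let $G$ and $G'$ apply $B$ to the blocks of $\mathcal P$ and $\mathcal P'$, respectively, and put $W=GD_2G'D_1G$ with independent random sign matrices $D_1,D_2$.

\emph{Step 2: a decomposition of $Wv$.} Let $v\in\mathcal N_\rho$. In each splitting $f_i+h_i$ below, $h_i$ consists of the entries of absolute value greater than $K/\sqrt b$. All vectors that we split have norm at most $1$, so $|\supp h_i|\leq b/K^2$.

Split $Gv=f_1+h_1$, and let $Y_1$ be the union of the $\mathcal P$-blocks crowded by $\supp v\cup\supp h_1$. Then split
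\[
G'D_1P_{Y_1}h_1=f_2+h_2,\qquad GD_2h_2=f_3+h_3,
\]
and let $Y_3$ be the union of the $\mathcal P$-blocks crowded by $\supp h_2\cup\supp h_3$. The set $Y=Y_1\cup Y_3$ has at most $4b/(\theta K^2)\leq\theta b/8$ elements. So the union $\Gamma$ of the $\mathcal P'$-blocks crowded by $Y$ satisfies $|\Gamma|\leq\rho_0b$. The spreading property of $B$, applied to the blocks that are not crowded, gives
\[
\|P_{Y_1^c}h_1\|_2\leq\delta,\qquad\|P_{Y_3^c}h_3\|_2\leq\delta,\qquad\|P_{\Gamma^c}P_{Y_3}h_2\|_2\leq\|P_{\Gamma^c}P_YG'P_Y\|\leq\delta .
\]
Since $P_{Y_3}$ commutes with $GD_2$, we have $GD_2h_2=P_{Y_3^c}(f_3+h_3)+GD_2P_{Y_3}h_2$. Altogether,
\begin{equation}\label{eq:decomposition}
Wv=GD_2G'D_1f_1+GD_2f_2+P_{Y_3^c}f_3+G\zeta+r,
\end{equation}
where $\|r\|_2\leq3\delta$, and $\zeta=D_2P_\Gamma P_{Y_3}h_2$ has norm at most $1$ and at most $\rho_0b$ nonzero entries. Note that $f_1$ is deterministic and $f_2$ depends only on $D_1$.

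\emph{Step 3: the very sparse part.} By Proposition~\ref{prop:RV}, fix an $(L^{-8},\cO(L^{-2}))$-spreading matrix $U=H_bD_\xi H_b$. Let $Z=DUD'$ with new independent random sign matrices. For $u,v\in\mathcal N_{\rho_0}$, split $Gu=f+h$ and $Gv=f'+h'$ at the threshold $L^4/\sqrt b$. Then
\[
\langle Gu,ZGv\rangle=\langle f,ZGv\rangle+\langle h,Zf'\rangle+\langle h,Zh'\rangle .
\]
The last term is $\cO(L^{-2})$, because $h$ and $h'$ have at most $L^{-8}b$ nonzero entries. The first two have the form \eqref{eq:hoeffding} with $L^4$ in place of $K$, with respect to $D$ and $D'$. Since $L^4\rho_0^{1/3}=L^{-2}$, it follows from \eqref{eq:net} and \eqref{eq:union} that $G^TZG$ is $(\rho_0,\cO(L^{-2}))$-spreading with probability at least $0.98$.

\emph{Step 4: conclusion.} Let $\widetilde W$ be an independent copy of $W$, and put $V=\widetilde W^TZW$. For $u,v\in\mathcal N_\rho$, insert \eqref{eq:decomposition} into $\langle u,Vv\rangle=\langle\widetilde Wu,ZWv\rangle$. The first three terms have the form \eqref{eq:hoeffding}, with respect to $D_1$, $D_2$ and $D'$. The term containing $r$ is at most $3\delta$ in absolute value.

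In the remaining term $\langle\widetilde Wu,ZG\zeta\rangle$, decompose $\widetilde Wu$ in the same way. This gives three more terms of the form \eqref{eq:hoeffding}, with respect to $\widetilde D_1$, $\widetilde D_2$ and $D$, an error of at most $3\delta$, and the term $\langle G\tilde\zeta,ZG\zeta\rangle$, which is controlled by Step 3. We apply \eqref{eq:union} six times and find that, with probability at least $0.92$,
\[
\max_{u,v\in\mathcal N_\rho}|\langle u,Vv\rangle|\lesssim K\rho^{1/3}+\delta+L^{-2}\lesssim\rho^{\kappa/6}.
\]
By \eqref{eq:net}, some realization of $V$ has the required properties.
\end{proof}

To prove Proposition~\ref{prop:spreading}, apply Lemma~\ref{lem:boost} to the union of the sets $\mathcal B_b$, and then again to the resulting class. The exponent changes from $\frac13$ to $\frac1{18}$ and then to $\frac1{108}$. If $M$ is a layer of width $w$, so are $I\otimes M$ and $M^T$. The final matrix is therefore a product of $\cO(1)$ layers. Its dense blocks lie in sets $\mathcal B_\beta$ with $\beta=\cO((\log\log4b)^{20})=\cO(\log2b)$.

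There are $\exp(\cO(b^3))$ products of this kind. For each of them, we test the bound $\|P_SVP_{S'}\|\leq\delta$ on at most $4^b$ pairs of sets. Each test checks that a symmetric matrix is positive semidefinite, which takes $\cO(b^3)$ operations by Gaussian elimination. This gives the stated search time.

\section{Discussion}\label{sec:discussion}

We have shown that the running time $\cO(pN\log m)$ of \cite{BK} requires neither randomness nor an upper bound on $p$. For $\log p\geq m^\gamma\log N$, the deterministic complexity of finding an embedding of optimal dimension is $\Theta(pN)$.

The results are asymptotic, and the constants in our proofs are far too large for practical use. The linear bound also relies on rounding and table lookup. It does not give an arithmetic circuit of linear size, and our bound for exact images remains $\cO(N\log m)$ per point. The recent Fourier algorithm with $o(N\log N)$ operations \cite{OpenAI} suggests that this bound need not be the limit for exact evaluation.

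Our methods leave open whether deterministic linear time is possible for all parameters, for example when $p$ and $1/\epsilon$ are both powers of $N$. In that case the tables cover only blocks of bounded length. Finally, to preserve all distances between a number of points, the deterministic algorithm processes their differences, of which there are quadratically many. Its running time is then linear in the size of this list, while the randomized embedding of Theorem~\ref{thm:random} needs only the points themselves.

\begin{thebibliography}{99}
\small

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.

\bibitem{LN} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. \emph{FOCS}, 2017.

\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

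\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{AL1} N.~Ailon and E.~Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.} 42, 2009.

\bibitem{JPSSS} V.~Jain, N.~S. Pillai, A.~Sah, M.~Sawhney and A.~Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069, 2020.

\bibitem{BK} S.~Bamberger and F.~Krahmer. Optimal fast Johnson-Lindenstrauss embeddings for large data sets. arXiv:1712.01774, 2017.

\bibitem{DGO} D.~Dadush, C.~Guzm\'an and N.~Olver. Fast, deterministic and sparse dimensionality reduction. \emph{SODA}, 2018.

\bibitem{FHL} O.~N. Fandina, M.~M. H{\o}gsgaard and K.~G. Larsen. The fast Johnson-Lindenstrauss transform is even faster. arXiv:2204.01800, 2022.

\bibitem{Chiclana} R.~Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

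\bibitem{AL2} N.~Ailon and E.~Liberty. An almost optimal unrestricted fast Johnson-Lindenstrauss transform. \emph{ACM Trans. Algorithms} 9, 2013.

\bibitem{KW} F.~Krahmer and R.~Ward. New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43, 2011.

\bibitem{SX} M.~Sun and Z.~Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762, 2026.

\bibitem{AR} N.~Ailon and H.~Rauhut. Fast and RIP-optimal transforms. \emph{Discrete Comput. Geom.} 52, 2014.

\bibitem{KMN} D.~Kane, R.~Meka and J.~Nelson. Almost optimal explicit Johnson-Lindenstrauss families. \emph{RANDOM}, 2011.

\bibitem{EIO} L.~Engebretsen, P.~Indyk and R.~O'Donnell. Derandomized dimensionality reduction with applications. \emph{SODA}, 2002.

\bibitem{Siv} D.~Sivakumar. Algorithmic derandomization via complexity theory. \emph{STOC}, 2002.

\bibitem{Sao} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi and S.~Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.

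\bibitem{Rag} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.} 37, 1988.

\bibitem{ADKF} V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod and I.~A. Farad\v{z}ev. On economical construction of the transitive closure of a directed graph. \emph{Dokl. Akad. Nauk SSSR} 194, 1970.

\bibitem{Alman} J.~Alman. Faster Walsh-Hadamard transform and matrix multiplication over finite fields using lookup tables. \emph{SOSA}, 2023.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

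\bibitem{GLW} V.~Guruswami, J.~R. Lee and A.~Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. \emph{RANDOM}, 2008.

\bibitem{IS} P.~Indyk and S.~Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. \emph{RANDOM}, 2010.

\bibitem{Arikan} E.~Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory} 55, 2009.

\bibitem{CCF} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.} 312, 2004.

\bibitem{Maurey} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.

\bibitem{OpenAI} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, \url{github.com/openai/math}, 2026.

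\end{thebibliography}

\end{document}
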